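\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\tO}{\widetilde O}
\newcommand{\dx}{\,\mathrm d}
\newcommand{\bx}{\mathbf x}

\title{Free-Support Wasserstein Barycenters Below the Factor Two\\ in Almost Quadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wasserstein barycenter of $N$ measures with $n$ atoms in $\RR^d$ can be approximated within a factor of $2$ from optimal transport (OT) plans between the inputs. In high dimension, smaller factors have required much larger linear programs: for $p=2$, the scheme of Wang and Xie first goes below $2$, to $3/2$, in time $\tO(N^3n^5d)$. We show that the factor $2$ can be beaten at essentially the cost of one $n\times n$ transport problem. For every $p\in[1,2]$, a randomized algorithm attains expected ratio $1.975^{p/2}$ with $\tO(N+n^{2+o(1)}+n^2d)$ operations. A second algorithm attains $(3/2)^{p/2}+\varepsilon$ with $\tO(N+n^{\omega+o(1)}+n^2d)$ operations, where $\omega\le 9/4$ is the exponent of matrix multiplication. It extends to the ratio $(1+1/k)^{p/2}+\varepsilon$ with exponent $k+\omega-2$. Both algorithms return measures with $\tO(n)$ atoms and use a two-marginal solver as a black box, on problems of size $\tO(n)\times n$ only.
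\end{abstract}

\section{Introduction}

Wasserstein barycenters \cite{AC} average probability measures in a way that respects the geometry of the underlying space. They are used for mixing textures and shapes, for clustering and in statistics; see \cite{PC} for an overview.

Computing them is NP-hard \cite{ABhard}. One common remedy is to prescribe the support and optimize the masses \cite{CD,Dv}, but a grid that is fine enough grows exponentially with the dimension $d$. For fixed $d$, the free-support problem can be solved in polynomial time \cite{ABfixed}, and there are fast approximation schemes for $p=1$ \cite{ARSY}. Here we are interested in guarantees for arbitrary $d$.

For $p=2$, Borgwardt \cite{Bo} obtained the ratio $2$ from a linear program over the union of the input supports. Von Lindheim \cite{vL} obtained the same ratio for $p=1,2$ by averaging two-marginal plans. His algorithms need $N-1$ plans for a bound in expectation and $N(N-1)/2$ for a deterministic one, and he showed that the constant $2$ is sharp for both. Wang and Xie \cite{WX} then reached $1+1/k$ for $p=2$ and every integer $k$, by admitting averages of $k$ input atoms as support points. For measures with $n$ atoms, their randomized algorithm runs in time $\tO(N^3n^{k+3}d)$. A faster linear programming solver would close only part of the gap to \cite{vL}: already for $k=2$, their program involves on the order of $n^3$ distances per input measure.

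This paper shows that ratios below $2$ do not require that much work. The following table compares our main result, Theorem~\ref{thm:main}, with the bounds above. All ratios hold in expectation. We suppress logarithmic factors and an additive term $N$, and we use the recent bound $\omega\le 9/4$ \cite{OAI,Li}.

\begin{center}
\begin{tabular}{llll}
\toprule
 & $p$ & ratio & cost\\
\midrule
von Lindheim \cite{vL} & $1,2$ & $2$ & $N-1$ OT problems of size $n\times n$\\
Wang and Xie \cite{WX} & $2$ & $3/2$ & $N^3n^5d$\\
 & $2$ & $1+1/k$ & $N^3n^{k+3}d$\\
\midrule
neighbor algorithm & $[1,2]$ & $1.975^{p/2}$ & $n^{2+o(1)}+n^2d$\\
matrix algorithm & $[1,2]$ & $(3/2)^{p/2}+\varepsilon$ & $n^{9/4+o(1)}+n^2d$\\
 & $[1,2]$ & $(1+1/k)^{p/2}+\varepsilon$ & $n^{k+1/4+o(1)}+n^kd$, \ $k\ge2$\\
\bottomrule
\end{tabular}
\end{center}

For $p=1$, the first two of our ratios are below $1.406$ and $1.225+\varepsilon$. The solutions remain sparse, with $\tO(n)$ atoms. The hidden constants are large, so these are results on complexity, and we report no experiments.

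The main idea is to use about $n^2$ candidate support points but to compare a typical one with only $O(\log n)$ atoms of an input measure. Several ingredients come from earlier work. The reduction to single tuples of atoms is that of \cite{WX}. So are the candidates of the matrix algorithm, which go back to the sampling argument of Maurey and of \cite{IKI}. Trading the rank of a random point against the size of a neighborhood is familiar from \cite{CS,TZ}, and approximating $(\min,+)$ products by ordinary ones from \cite{Zw}. Stochastic mirror descent with Kantorovich potentials was used for additive errors on a fixed support in \cite{Dv}. To obtain relative errors, we use the multi-scale learner of \cite{BDHN}, arranged in two levels in the spirit of \cite{ZJBP}.

Section~\ref{sec:problem} fixes the setting. The algorithms are described in Section~\ref{sec:alg} and analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:concl} collects open questions.

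\section{Wasserstein Barycenter Problem}\label{sec:problem}

Fix $p\in[1,2]$, let $\|\cdot\|$ be the Euclidean norm, and let $\W_p$ be the associated Wasserstein distance. The input consists of probability measures $\mu^1,\dots,\mu^N$ with supports $X^i\subset\RR^d$, $\#X^i\le n$, and a probability vector $\lambda$. A barycenter $\hat\nu$ is a minimizer of
\[
\Psi_p(\nu)=\sum_{i=1}^N\lambda_i\W_p^p(\nu,\mu^i)
\]
over all probability measures on $\RR^d$.

We assume that the atoms are integer points of the cube $[-U,U]^d$, whose diameter is $\Delta=2U\sqrt d$, and that all masses and weights are positive multiples of $1/U$. We exclude the trivial case in which all inputs coincide. Two different inputs satisfy $1/U\le\W_p^p(\mu^i,\mu^j)\le2\W_p^p(\hat\nu,\mu^i)+2\W_p^p(\hat\nu,\mu^j)$, so
\begin{equation}\label{eq:optlower}
\Psi_p(\hat\nu)\ge 1/(2U^2).
\end{equation}
We count operations on real numbers at unit cost, including $\exp$, $\log$, rounding and drawing a uniform random number. The notation $\tO$ hides powers of $\log(ndU)$. Hidden constants may depend on the fixed parameters $k,\varepsilon,\eta$. Two $n\times n$ matrices can be multiplied with $n^{\omega+o(1)}$ operations, where $\omega<2.372$ by \cite{ADV} and $\omega\le9/4$ by the preprints \cite{OAI} and \cite[Thm.~3.6]{Li}. Our proofs do not depend on the value of $\omega$.

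We use the following two known results.

\begin{theorem}\label{thm:known}
\begin{enumerate}[(i)]
\item \cite[Prop.~3]{CE} For $\bx=(x^1,\dots,x^N)\in X^1\times\dots\times X^N$, let $c(\bx)=\min_y\sum_i\lambda_i\|y-x^i\|^p$. There is a coupling $\hat\pi$ of $\mu^1,\dots,\mu^N$ with $\int c\dx\hat\pi=\Psi_p(\hat\nu)$.
\item \cite[Thm.~1.1]{vdB} In a graph with $m$ edges, integer demands and capacities bounded by $U_1$, and integer costs bounded by $U_2$, a minimum-cost flow can be computed in time $m^{1+o(1)}\log U_1\log U_2$.
\end{enumerate}
\end{theorem}

For a discrete measure $\nu$ on the cube, Kantorovich duality reads
\begin{equation}\label{eq:dual}
\W_p^p(\nu,\mu^i)=\max_{g\colon X^i\to\RR}\int f_0\dx\nu+\int g\dx\mu^i,
\qquad f_0(y)=\min_{x\in X^i}\big(\|y-x\|^p-g(x)\big).
\end{equation}
Shifting $g$ to have maximum $0$ and then replacing it by $\max\{g,-\Delta^p\}$ does not decrease the objective. Rounding it down to multiples of $\tau>0$ loses at most $\tau$. Let $G_i$ be the set of functions $X^i\to\tau\mathbb Z\cap[-\Delta^p-\tau,0]$. By \emph{solving} \eqref{eq:dual} we mean finding some $g\in G_i$ whose value is within $2\tau$ of the maximum.

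If $\nu$ has $\tO(n)$ atoms and $1/\tau$ is polynomial in $U$, this takes $\tO(n^{2+o(1)}+n^2d)$ expected operations. Indeed, for potentials in the above range, rounding costs and masses to a grid of width $1/\mathrm{poly}(ndU)$ changes the objective by at most $\tau/2$. Theorem~\ref{thm:known}(ii) solves the rounded problem. Optimal potentials are given by shortest-path distances in the residual graph, which can be found in near-linear expected time \cite{BNW}.

\section{Algorithms for Barycenter Approximation}\label{sec:alg}

Section~\ref{sec:motiv} explains the approach, and Section~\ref{sec:frame} gives the iteration common to both algorithms. The algorithms differ only in their candidate points, which are chosen in Sections~\ref{sec:neighbor} and~\ref{sec:matrix}. Throughout, $\eta\in(0,1/4]$ is an accuracy parameter.

\subsection{Motivation}\label{sec:motiv}

For a tuple $\bx$ and a probability vector $q$, let $m=\sum_iq_ix^i$ and $V=\sum_iq_i\|x^i-m\|^2$ be the mean and the variance. Every point $h$ satisfies
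\begin{equation}\label{eq:var}
\sum_iq_i\|h-x^i\|^2=V+\|h-m\|^2.
\end{equation}
A point $a$ drawn from the tuple according to $q$ has $\E\|a-m\|^2=V$, which is the origin of the factor $2$. Now let $b$ be any fixed point with $\|b-m\|\le\rho\sqrt V$. Then $h=(1-\gamma)a+\gamma b$ has $\E\|h-m\|^2\le((1-\gamma)^2+\gamma^2\rho^2)V$, which is less than $V$ for small $\gamma>0$.

There are about $n^2$ pairs $(a,b)$ to try, so we cannot afford to evaluate $f_0$ at each $h$ directly. However, if about $\kappa$ atoms lie near $m$, then a suitable $b$ appears among the first $n/\kappa$ entries of a random list of atoms, and most of the tuple is found among the $\kappa$ nearest neighbors of $a$. Hence the $r$-th entry of the list needs only about $n/r$ comparisons. The remaining atoms are handled by the triangle inequality. The next definition allows for such overestimated distances.

\begin{definition}\label{def:system}
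A \emph{candidate system} consists of a set $A$ of $O(n)$ input atoms, called anchors, a finite family $H$ of points of the cube, called candidates, an anchor $a(h)\in A$ for each candidate, and numbers $D_i(h,x)\ge\|h-x\|$ for $h\in H$ and $x\in X^i$. It comes with a deterministic \emph{estimator} which, given $i$ and $g\colon X^i\to\RR$, computes numbers $\hat f(h)$ with
\begin{equation}\label{eq:est}
f_0(h)\le\hat f(h)\le\min_{x\in X^i}\big(D_i(h,x)^p-g(x)\big),\qquad h\in H.
\end{equation}
Every anchor $a$ is also a candidate, anchored at itself, with $D_i(a,x)=\|a-x\|$ and $\hat f(a)=f_0(a)$.

Let $\alpha\in[1,2]$ and $C\ge1$. A random candidate system is \emph{$(\alpha,C,\eta)$-good} if, for every fixed tuple $\bx$ and every fixed probability vector $q\le(2/\eta)\lambda$, with probability at least $1-\eta$ some $h\in H$ satisfies
\begin{equation}\label{eq:good}
\sum_iq_iD_i(h,x^i)^2\le\alpha V\qquad\text{and}\qquad\|h-a(h)\|^2\le CV.
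\end{equation}
\end{definition}

Different candidates may occupy the same position. The numbers $D_i(h,x)$ serve the analysis and are never tabulated.

\subsection{Choosing the Masses}\label{sec:frame}

A \emph{learner} maintains a probability vector $w_t$ on a finite set $E$ whose elements have ranges $R_e\in[R_{\min},R_{\max}]$, where both extremes are attained and positive. Initially $w_1(e)=R_{\min}/(R_e\,\#E)$, except for one element of minimal range, which receives the remaining mass. In round $t$ the learner is given a baseline $z_t$ and losses with $|\ell_t(e)-z_t|\le R_e$. For a step size $\beta\in(0,1/2]$, it sets
\begin{equation}\label{eq:update}
w_{t+1}(e)=Z_t^{-1}w_t(e)\exp\Big(-\beta\,\frac{\ell_t(e)-z_t+\theta_t}{R_e}-\beta^2\Big),
\end{equation}
where $\theta_t$ is chosen so that the normalizing constant satisfies $1\le Z_t\le\exp(\beta^2)$. As a function of $\theta_t$, $\log Z_t$ is decreasing and $(\beta/R_{\min})$-Lipschitz. It is nonnegative at $-2R_{\max}$ and negative at $R_{\max}$. Thus $O(\log(R_{\max}/(\beta R_{\min})))$ bisection steps suffice.

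Put $B=2/\eta$, $\beta=\eta/(18B)$ and $\tau=\eta/(2U^2)$. The \emph{scales} are the numbers $\tau,2\tau,4\tau,\dots$, up to the first one that is at least $\Delta^p$. A \emph{cell} is a pair $e=(a_e,\sigma_e)$ of an anchor and a scale. For a cell $e$ and a point $y$, let
\[
H_e=\{h\in H: a(h)=a_e,\ \|h-a_e\|^p\le\sigma_e\},\qquad E_y=\{e:\|a_e-y\|^p\le\sigma_e\}.
\]
Given $i$ and $g$, we also need the inflated transforms
\[
f_l(y)=\min_{x\in X^i}\big((1+\eta)^l\|y-x\|^p-g(x)\big),\qquad l=0,1,2,3.
\]
In Algorithm~\ref{alg:main}, each atom of a reference measure distributes its mass over cells, and each cell distributes its mass over candidates. The intermediate level avoids storing a weight for every pair of a reference atom and a candidate.

\begin{algorithm}[htb]
\caption{Barycenter from a candidate system}\label{alg:main}
\begin{algorithmic}
\State Draw $j\sim\lambda$ and add the atoms of $\mu^j$ to the anchors
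\State $\Lambda:=\log\big(\#H\,(2\Delta^p/\tau)^2\big)$, \ $T:=\lceil(\Lambda+2)/\beta^2\rceil$, \ $Q:=2B^2\eta^{-2}n\log(\Delta^p/\tau+2)$
\State For each cell $e$, start a learner $v_e$ on $H_e$ with all ranges equal to $B\sigma_e$
\State For each $y\in X^j$, start a learner $w_y$ on $E_y$ with ranges $6B\sigma_e$
\For{$t=1,\dots,T$}
\State $u_e:=\sum_{y:\,e\in E_y}\mu^j(\{y\})\,w_y(e)$, \ $S:=\sum_eu_e\sigma_e$, \ $Q_e:=\lceil Qu_e\sigma_e/S\rceil$
\State For each cell with $u_e>0$, draw $Q_e$ independent points from $v_e$, each with mass $u_e/Q_e$
\State Let $\nu_t$ be the resulting probability measure
\State Draw $i_t\sim\lambda$ and solve \eqref{eq:dual} for $\nu_t$ and $\mu^{i_t}$, obtaining $g\in G_{i_t}$
\State Run the estimator for $i_t$ and $g$
\State $\ell_e(h):=$ the point of $[f_1(a_e)-B\sigma_e,\,f_1(a_e)+B\sigma_e]$ closest to $\hat f(h)$, for $h\in H_e$
\State $F_e:=\langle v_e,\ell_e\rangle$, \ $L_y(e):=\max\{F_e,\,f_2(y)-6B\sigma_e\}+\eta\sigma_e$, for $e\in E_y$
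\State Update each $v_e$ with losses $\ell_e$ and baseline $f_1(a_e)$
\State Update each $w_y$ with losses $L_y$ and baseline $f_2(y)$
\EndFor
\State \textbf{Output:} $\tilde\nu:=\frac1T\sum_t\nu_t$
\end{algorithmic}
\end{algorithm}

For our systems $\#H$ is polynomial in $n$, so $T=\tO(1)$. There are $\tO(n)$ cells and $Q=\tO(n)$. Hence each $\nu_t$, and also $\tilde\nu$, has $\tO(n)$ atoms. Apart from the $T$ calls of the estimator, the expected number of operations is
\begin{equation}\label{eq:cost}
\tO\big(N+n^{2+o(1)}+n^2d+d\,\#H\big),
\end{equation}
where the term $N$ pays for sampling from $\lambda$.

\subsection{Neighbor Algorithm}\label{sec:neighbor}

Let $\gamma=0.03$, $\zeta=10^{-8}$ and $K=\lceil2(\eta\zeta)^{-1}\log(3/\eta)\rceil$. The \emph{neighbor algorithm} is Algorithm~\ref{alg:main} with the following system.
\begin{enumerate}
\item Draw $K$ independent indices from $\lambda$, and let $A$ be the union of the corresponding supports.
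\item Draw $K$ further independent indices. List all atoms of these measures, with repetitions, in uniformly random order as $b_1,\dots,b_M$. Set $n_r=\lceil3M/(\eta r)\rceil$.
\item For $a\in A$ and $r\le M$, create the candidate $h=(1-\gamma)a+\gamma b_r$ with anchor $a$. Call $x\in X^i$ \emph{listed} for $h$ if it is among the $n_r$ atoms of $X^i$ closest to $a$, with ties broken by a fixed rule. Put
\[
D_i(h,x)=\begin{cases}\|h-x\|&\text{if $x$ is listed for $h$},\\ \|h-a\|+\|a-x\|&\text{otherwise}.\end{cases}
\]
\end{enumerate}

The estimator computes the right-hand side of \eqref{eq:est} exactly, one anchor at a time. After sorting $X^i$ by distance from $a$, the minima over the listed atoms cost $O(d\sum_rn_r)=\tO(nd)$ operations. The minimum of $(\|h-a\|+\|a-x\|)^p-g(x)$ may be taken over all $x\in X^i$, by the triangle inequality. Regard these numbers as a matrix, with rows sorted by increasing $\|h-a\|$ and columns by decreasing $\|a-x\|$. Since $s\mapsto s^p$ is convex, this is a Monge matrix, so the position of the leftmost row minimum is nondecreasing. Scanning the middle row and recursing on both sides gives all row minima in $\tO(n)$ operations, cf.~\cite{SMAWK}. Altogether $\#H=O(n^2)$, and one call of the estimator costs $\tO(n^2d)$.

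\subsection{Matrix Algorithm}\label{sec:matrix}

Fix an integer $k\ge2$, and let $\gamma=1-1/k$ and $K=k\lceil(2/\eta)^{k+1}\log(1/\eta)\rceil$. Draw $K$ independent indices from $\lambda$, and let $A$ be the union of the corresponding supports. Let $A'$ be the set of averages of $k-1$ anchors, with repetitions allowed. For $a\in A$ and $b\in A'\setminus\{a\}$, create the candidate $h=(1-\gamma)a+\gamma b$ with anchor $a$. Let $s$ be the least number in $2^{\mathbb Z}$ with $s\ge\|a-b\|$, and put
\[
D_i(h,x)=(1+4\eta)\|h-x\|+2\eta s.
\]
The \emph{matrix algorithm} is Algorithm~\ref{alg:main} with this system. Here $\#H=O(n^k)$. Since $1/k\le\|a-b\|\le\Delta$, only $\tO(1)$ values of $s$ occur, and the estimator treats them one by one.

Call $x\in X^i$ \emph{far} from $a$ if $\|a-x\|>s/\eta$, and \emph{near} otherwise. Write $\lceil\cdot\rceil_s$ for rounding up to a multiple of $(\eta s)^2$, and $g_s$ for $g$ rounded down to multiples of $(\eta s)^p$. The estimator returns $\hat f(h)=\min_x\varphi(x)$, where
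\[
\varphi(x)=\begin{cases}
(s+\|a-x\|)^p-g(x),&x\text{ far},\\[2pt]
\big((1-\gamma)\lceil\|a-x\|^2\rceil_s+\gamma\lceil\|b-x\|^2\rceil_s-\gamma(1-\gamma)\|a-b\|^2\big)^{p/2}-g_s(x),&x\text{ near}.
\end{cases}
\]
Proposition~\ref{prop:matrix} shows how to obtain all these minima from matrix products.

\section{Analysis}\label{sec:analysis}

We begin with three lemmas. They yield an error bound for Algorithm~\ref{alg:main} with any good system, after which we show that our two systems are good.

\begin{lemma}\label{lem:inflate}
For $l=0,1,2$ and all $y,y'\in\RR^d$, we have $f_l(y)\le f_{l+1}(y')+B\|y-y'\|^p$.
\end{lemma}
\begin{proof}
For $s,s'\ge0$, convexity gives $(s+s')^p\le(1+\eta)^{p-1}s^p+(1+1/\eta)^{p-1}s'^p$. Since $p\le2$,
\[
(1+\eta)^l\|y-x\|^p\le(1+\eta)^{l+1}\|y'-x\|^p+\eta^{-1}(1+\eta)^{l+1}\|y-y'\|^p.
\]
Use $(1+\eta)^3\le2$, subtract $g(x)$ and minimize over $x$.
\end{proof}

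The next lemma reduces general $p$ to squared distances. Its weights are a smoothed form of those in Weiszfeld's method.

\begin{lemma}\label{lem:p}
For every tuple $\bx$ there is a probability vector $q\le(2/\eta)\lambda$ whose variance satisfies $V^{p/2}\le(1+\eta)c(\bx)$ and such that, for all $D_1,\dots,D_N\ge0$,
\[
\sum_iq_iD_i^2\le\alpha V\quad\Longrightarrow\quad\sum_i\lambda_iD_i^p\le(1+\eta)\alpha^{p/2}c(\bx).
\]
\end{lemma}
\begin{proof}
If $c(\bx)=0$, take $q=\lambda$. Otherwise define $\varrho>0$ by $\varrho^p=\eta c(\bx)$. Choose $m$ to minimize $P=\sum_i\lambda_is_i^p$, where $s_i=(\|x^i-m\|^2+\varrho^2)^{1/2}$. Subadditivity of $s\mapsto s^{p/2}$ gives $P\le(1+\eta)c(\bx)$. Set $Z=\sum_i\lambda_is_i^{p-2}$ and $q_i=\lambda_is_i^{p-2}/Z$. The first-order condition says that $m$ is the mean with respect to $q$. By Jensen's inequality, $Z\ge P^{1-2/p}$. Hence
\[
q_i/\lambda_i\le(P/\varrho^p)^{2/p-1}\le2/\eta\qquad\text{and}\qquad V\le P/Z\le P^{2/p}.
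\]
Finally, H\"older's inequality yields
\[
\sum_i\lambda_iD_i^p\le\Big(\sum_i\lambda_is_i^{p-2}D_i^2\Big)^{p/2}P^{1-p/2}\le(\alpha ZV)^{p/2}P^{1-p/2}\le\alpha^{p/2}P.\qedhere
\]
\end{proof}

The following regret bound is a variant of those in \cite{BDHN}. Its error depends only on the range of the element used for comparison.

\begin{lemma}\label{lem:regret}
Let $\Lambda\ge\log(\#E\,R_{\max}/R_{\min})$ and $T\ge(\Lambda+2)/\beta^2$. For every sequence of losses with $|\ell_t(e)-z_t|\le R_e$, the learner \eqref{eq:update} satisfies
\[
\frac1T\sum_{t=1}^T\big(\langle w_t,\ell_t\rangle-\ell_t(e)\big)\le3\beta R_e\qquad\text{for all }e\in E.
\]
\end{lemma}
\begin{proof}
We may assume $z_t=0$. Let $\tilde w(e)=w_t(e)\exp(-\beta\ell_t(e)/R_e-\beta^2)$. Since $\exp(s-\beta^2)\le1+s$ for $|s|\le\beta\le1/2$, and since $Z_t\ge1$,
\[
w_{t+1}(e)\big(1+\beta\theta_t/R_e\big)\le\tilde w(e)\le w_t(e)\big(1-\beta\ell_t(e)/R_e\big).
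\]
Multiplying by $R_e$ and summing over $e$ and $t$, we get
\[
\sum_t\big(\langle w_t,\ell_t\rangle+\theta_t\big)\le\langle w_1,R\rangle/\beta\le2R_{\min}/\beta.
\]
On the other hand, $w_1(e)\ge\exp(-\Lambda)$ and $Z_t\le\exp(\beta^2)$ imply
\[
\Lambda\ge\log\frac{w_{T+1}(e)}{w_1(e)}\ge-\frac{\beta}{R_e}\sum_t\big(\ell_t(e)+\theta_t\big)-2\beta^2T.
\]
Together, these bound the average in question by $R_e\big(2\beta+(\Lambda+2)/(\beta T)\big)\le3\beta R_e$.
\end{proof}

\begin{proposition}\label{prop:frame}
With an $(\alpha,C,\eta)$-good candidate system, Algorithm~\ref{alg:main} satisfies
\[
\E[\Psi_p(\tilde\nu)]\le\big(\alpha^{p/2}+70C\eta\big)\Psi_p(\hat\nu).
\]
\end{proposition}
\begin{proof}
We omit the round index where possible, and write $\bar f(h)=\max\{\hat f(h),f_3(h)\}$.

\emph{Step 1: the learners.} For $h\in H_e$, Lemma~\ref{lem:inflate} gives $f_0(h)\le f_1(a_e)+B\sigma_e$ and $f_1(a_e)-B\sigma_e\le f_2(h)\le f_3(h)$. Together with \eqref{eq:est}, this shows
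\begin{equation}\label{eq:sandwich}
f_0(h)\le\ell_e(h)\le\bar f(h).
\end{equation}
For $e\in E_y$ we have $F_e\le f_1(a_e)+B\sigma_e\le f_2(y)+2B\sigma_e$, and hence $|L_y(e)-f_2(y)|\le6B\sigma_e$. Thus Lemma~\ref{lem:regret} applies to all learners.

Let $e\in E_y$ and $h\in H_e$. Then $\|h-y\|^p\le4\sigma_e$, so
\[
f_2(y)-6B\sigma_e\le f_3(h)-2B\sigma_e\le\bar f(h)+F_e-\ell_e(h).
\]
By \eqref{eq:sandwich}, the right-hand side is also at least $F_e$. Therefore $L_y(e)\le\bar f(h)+F_e-\ell_e(h)+\eta\sigma_e$. Apply Lemma~\ref{lem:regret} first to $w_y$ and then to $v_e$. Each application costs at most $18\beta B\sigma_e=\eta\sigma_e$, and we obtain
\begin{equation}\label{eq:compare}
\frac1T\sum_t\langle w_y,L_y\rangle\le\frac1T\sum_t\bar f(h)+3\eta\sigma_e\qquad\text{for all }e\in E_y,\ h\in H_e.
\end{equation}

\emph{Step 2: sampling.} The potential computed in round $t$ depends on the sampled points, so we need a bound that is uniform in $g$. Condition on everything before round $t$ and on $i_t$, which is independent of these points. Each fixed $g\in G_{i_t}$ determines functions $\ell_e^g$ and their means $F_e^g$. By \eqref{eq:sandwich},
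\[
\int f_0\dx\nu_t\le\sum_eu_eF_e^g+\xi_g,
\]
where $\xi_g$ is the sum of the terms $(u_e/Q_e)(\ell_e^g(h)-F_e^g)$ over all sampled points $h$. These terms are independent and centered, and each lies in an interval of length $2B\sigma_eu_e/Q_e$. By Hoeffding's lemma, $\xi_g$ is sub-Gaussian with variance proxy
\[
\sum_{e:\,u_e>0}B^2(u_e\sigma_e)^2/Q_e\le B^2S^2/Q.
\]
As $\#G_{i_t}\le(\Delta^p/\tau+2)^n$, it follows that $\E\max_g\xi_g\le BS\sqrt{2\log(\#G_{i_t})/Q}\le\eta S$. Moreover, $\sum_eu_eF_e+\eta S\le\int\langle w_y,L_y\rangle\dx\mu^j(y)$ by the definition of $L_y$. For the potential $g$ that the algorithm computes, we conclude that, conditionally on the system and on $j$,
\begin{equation}\label{eq:round}
\E[\Psi_p(\nu_t)]=\E[\W_p^p(\nu_t,\mu^{i_t})]\le\E\Big[\int\langle w_y,L_y\rangle\dx\mu^j(y)+\int g\dx\mu^{i_t}\Big]+2\tau.
\end{equation}

\emph{Step 3: comparison with the optimum.} For each tuple $\bx$, take $q$ from Lemma~\ref{lem:p}. If the system contains a candidate satisfying \eqref{eq:good} before $j$ is drawn, let $h_\bx$ be one, chosen independently of $j$. Otherwise let $h_\bx$ be the anchor $x^j$. Let $\sigma_\bx$ be the least scale that is at least $\|h_\bx-a(h_\bx)\|^p$ and $\|a(h_\bx)-x^j\|^p$.

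The second case has probability at most $\eta$ and is independent of $j$. Since $\sum_{i,j}\lambda_i\lambda_j\|x^i-x^j\|^p\le4c(\bx)$, Lemma~\ref{lem:p} gives
\begin{equation}\label{eq:hx}
\E\sum_i\lambda_iD_i(h_\bx,x^i)^p\le\big((1+\eta)\alpha^{p/2}+4\eta\big)c(\bx).
\end{equation}
In the second case $\sigma_\bx=\tau$. In the first case $\sigma_\bx\le\tau+4\|h_\bx-a(h_\bx)\|^p+4\|h_\bx-x^j\|^p$. By \eqref{eq:good} and Lemma~\ref{lem:p},
\begin{equation}\label{eq:sx}
\E[\sigma_\bx]\le\tau+4(1+\eta)(C+2)c(\bx)\le\tau+15Cc(\bx).
\end{equation}

Now use \eqref{eq:compare} with $y=x^j$, $e=(a(h_\bx),\sigma_\bx)$ and $h=h_\bx$, and integrate with respect to the coupling $\hat\pi$ of Theorem~\ref{thm:known}. Under $\hat\pi$, the points $x^j$ and $x^{i_t}$ have laws $\mu^j$ and $\mu^{i_t}$. By \eqref{eq:est} and the definition of $f_3$,
\[
\bar f(h_\bx)+g(x^{i_t})\le(1+\eta)^3D_{i_t}(h_\bx,x^{i_t})^p.
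\]
The indices $i_t$ are independent of the system and of $j$, and $\Psi_p$ is convex. Averaging \eqref{eq:round} over $t$ therefore yields
\[
\E[\Psi_p(\tilde\nu)]\le\int\E\Big[(1+\eta)^3\sum_i\lambda_iD_i(h_\bx,x^i)^p+3\eta\sigma_\bx\Big]\dx\hat\pi(\bx)+2\tau.
\]
Insert \eqref{eq:hx} and \eqref{eq:sx}. We have $(1+\eta)^3\le2$, $(1+\eta)^4\le1+6\eta$ and, by \eqref{eq:optlower}, $\tau\le\eta\Psi_p(\hat\nu)$. The ratio is thus at most $\alpha^{p/2}+(12+8+45C+3)\eta\le\alpha^{p/2}+70C\eta$.
\end{proof}

We come to the geometric core of the paper.

\begin{proposition}\label{prop:neighbor}
The system of Section~\ref{sec:neighbor} is $(1.9745,1,\eta)$-good.
\end{proposition}
\begin{proof}
Fix $\bx$ and $q\le(2/\eta)\lambda$. A set of indices of $q$-mass at least $\zeta$ has $\lambda$-mass at least $\eta\zeta/2$. So a sample of $K$ indices meets it with probability at least $1-\eta/3$.

Suppose first that the indices with $\|x^i-m\|^2\le0.9745\,V$ have $q$-mass at least $\zeta$. With probability at least $1-\eta/3$, one of these points is an anchor, and it satisfies \eqref{eq:good} by \eqref{eq:var}. In the remaining case $V>0$, and we choose coordinates with $m=0$ and $V=1$. Then
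\begin{equation}\label{eq:tail}
\sum_iq_i\big(\|x^i\|^2-0.9745\big)_+=0.0255+\sum_iq_i\big(0.9745-\|x^i\|^2\big)_+\le0.0255+\zeta.
\end{equation}

\emph{Choice of $b$.} Let $\Omega$ be the closed ball of radius $4.6$ around $0$, and let $\kappa_i=\#(X^i\cap\Omega)$. Let $\kappa$ be the largest integer for which $\{i:\kappa_i\ge\kappa\}$ has $q$-mass at least $\zeta$. Chebyshev's inequality gives $\kappa\ge1$. By maximality, $J=\{i:\kappa_i>\kappa\}$ has $q$-mass less than $\zeta$.

With probability at least $1-\eta/3$, at least $\kappa$ of the entries $b_1,\dots,b_M$ lie in $\Omega$. In that event, the position $r$ of the first such entry has expectation at most $(M+1)/(\kappa+1)\le M/\kappa$ over the random order. By Markov's inequality, with total probability at least $1-2\eta/3$ we obtain an entry $b=b_r$ with
\[
\|b\|\le4.6\qquad\text{and}\qquad n_r\ge\kappa.
\]

\emph{Choice of $a$.} Since $m=0$,
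\[
\sum_iq_i\|(1-\gamma)x^i+\gamma b\|^2=(1-\gamma)^2+\gamma^2\|b\|^2\le0.959944.
\]
By Markov's inequality, the indices with $\|(1-\gamma)x^i+\gamma b\|^2\le0.96$ have $q$-mass at least $5\cdot10^{-5}>\zeta$. The anchors are independent of $b$. Thus, with total probability at least $1-\eta$, there is an anchor $a$ for which the candidate $h=(1-\gamma)a+\gamma b_r$ satisfies $\|h\|^2\le0.96$. Consequently,
\[
\|a\|\le\frac{\sqrt{0.96}+0.138}{0.97}\le1.153,\qquad \delta:=\|h-a\|\le0.03\,(4.6+1.153)\le0.173.
\]
In particular, the second condition of \eqref{eq:good} holds.

\emph{Atoms that are not listed.} Put $d_i=\|x^i-a\|$, and let $I$ be the set of indices for which $x^i$ is not listed for $h$. For $i\in I$,
\[
D_i(h,x^i)^2-\|h-x^i\|^2\le(d_i+\delta)^2-(d_i-\delta)^2=4\delta d_i.
\]
If $i\notin J$ and $d_i\le3.447$, then the closed ball of radius $d_i$ around $a$ lies in $\Omega$. It contains at most $\kappa\le n_r$ atoms of $X^i$, so $x^i$ is listed. Hence $d_i>3.447$ for $i\in I\setminus J$.

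The function $s\mapsto((s-1.153)^2-0.9745)/s$ is increasing for $s\ge1$ and exceeds $1.2439>1/0.804$ at $s=3.447$. As $\|x^i\|\ge d_i-1.153$, it follows that $d_i\le0.804\,(\|x^i\|^2-0.9745)$ for $i\in I\setminus J$. We apply \eqref{eq:tail} on $I\setminus J$, and the Cauchy--Schwarz inequality with \eqref{eq:var} on $J$, to get
\[
\sum_{i\in I}q_id_i\le0.804\,(0.0255+\zeta)+\sqrt{\zeta\,(1+1.153^2)}\le0.0207.
\]
Using \eqref{eq:var} once more,
\[
\sum_iq_iD_i(h,x^i)^2\le1+0.96+4\cdot0.173\cdot0.0207<1.9745.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:matrix}
Let $\eta\le10^{-4}$, and consider the system of Section~\ref{sec:matrix}.
\begin{enumerate}[(i)]
\item Its estimator satisfies \eqref{eq:est} and can be evaluated with $\tO(n^{k+\omega-2+o(1)}+n^kd)$ operations.
\item The system is $(1+1/k+5\sqrt\eta,\,1/\sqrt\eta,\,\eta)$-good.
\end{enumerate}
\end{proposition}
\begin{proof}
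(i) For \eqref{eq:est} it suffices to show $\|h-x\|^p\le\varphi(x)+g(x)\le D_i(h,x)^p$ for every $x$. Note that $\|h-a\|\le s$. If $x$ is far, then $\|h-x\|\ge s/\eta-s\ge s/(2\eta)$, and hence
\[
\|h-x\|\le s+\|a-x\|\le\|h-x\|+2s\le(1+4\eta)\|h-x\|.
\]
If $x$ is near, we use the identity
\[
\|h-x\|^2=(1-\gamma)\|a-x\|^2+\gamma\|b-x\|^2-\gamma(1-\gamma)\|a-b\|^2.
\]
It shows that the bracket in the definition of $\varphi$ lies between $\|h-x\|^2$ and $\|h-x\|^2+(\eta s)^2$. Therefore
\[
\|h-x\|^p\le\varphi(x)+g(x)\le(\|h-x\|+\eta s)^p+(\eta s)^p\le(\|h-x\|+2\eta s)^p.
\]

For the cost, first compute all distances $\|a-x\|$, $\|b-x\|$ and $\|a-b\|$ with $O(n^kd)$ operations, and fix $s$. The minimum over the far atoms depends only on $a$ and is computed directly. For near atoms, the first term of $\varphi(x)$ lies in $[0,(3s/\eta)^p]$. Let $g_s^*(a)$ be the maximum of $g_s$ over the atoms near $a$, if there are any. A near atom with $g_s^*(a)-g_s(x)>(3s/\eta)^p$ cannot be a minimizer. For the other near atoms, each entry of the triple
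\[
\big(\lceil\|a-x\|^2\rceil_s,\ \ g_s^*(a)-g_s(x),\ \ \lceil\|b-x\|^2\rceil_s\big)
\]
belongs to a fixed set of $O(\eta^{-4})$ values, because $\|a-x\|\le s/\eta$ and $\|b-x\|\le2s/\eta$. Given $a$ and $b$, the triple determines $\varphi(x)$.

For each possible triple, form the $0/1$ matrix on $A\times X^i$ marking the near pairs that realize its first two entries, and the $0/1$ matrix on $X^i\times A'$ marking the pairs that realize its third. The nonzero entries of their product are exactly the pairs $(a,b)$ for which the triple occurs. This product splits into $O(n^{k-2})$ products of square matrices of size $O(n)$. It remains to take, for each pair $(a,b)$ belonging to $s$, the best triple that occurs.

(ii) Fix $\bx$ and $q\le(2/\eta)\lambda$, and put $\epsilon=\sqrt\eta\le0.01$. Draw $k$ points of the tuple independently according to $q$. Let $a$ be the first, $b$ the average of the others, and $h$ the average of all. Then $\E\|h-m\|^2=V/k$ and $\E\|a-b\|^2\le2V$. By Markov's inequality, or trivially if $V=0$, the event
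\[
\|h-m\|^2+\epsilon\|a-b\|^2\le(1/k+3\epsilon)V
\]
has probability at least $\epsilon$. If the indices are drawn from $\lambda$ instead, its probability is at least $\epsilon(\eta/2)^k\ge(\eta/2)^{k+1}$. So, with probability at least $1-\eta$, it occurs for one of the $K/k$ disjoint groups of $k$ sampled indices.

In that case $\|h-a\|^2\le\|a-b\|^2\le V/\epsilon$. If $a=b$, then $h$ is an anchor and satisfies \eqref{eq:good} by \eqref{eq:var}. Otherwise $s\le2\sqrt{V/\epsilon}$. By Minkowski's inequality and \eqref{eq:var},
\[
\Big(\sum_iq_iD_i(h,x^i)^2\Big)^{1/2}\le\Big((1+4\epsilon^2)\sqrt{1+1/k+3\epsilon}+4\epsilon^{3/2}\Big)\sqrt V\le\Big(\sqrt{1+1/k+3\epsilon}+\frac\epsilon2\Big)\sqrt V.
\]
The square of the last expression is at most $(1+1/k+5\epsilon)V$.
\end{proof}

The main result now follows by choosing $\eta$.

\begin{theorem}\label{thm:main}
Let $p\in[1,2]$, and let $\hat\nu$ be an optimal barycenter of an input as in Section~\ref{sec:problem}.
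\begin{enumerate}[(i)]
\item With $\eta=10^{-6}$, the neighbor algorithm uses $\tO(N+n^{2+o(1)}+n^2d)$ expected operations and returns $\tilde\nu$ with
\[
\frac{\E[\Psi_p(\tilde\nu)]}{\Psi_p(\hat\nu)}\le1.975^{p/2}.
\]
\item Fix an integer $k\ge2$ and $\varepsilon\in(0,1/2]$. With $\eta=(\varepsilon/75)^2$, the matrix algorithm uses $\tO(N+n^{k+\omega-2+o(1)}+n^kd)$ expected operations and returns $\tilde\nu$ with
\[
\frac{\E[\Psi_p(\tilde\nu)]}{\Psi_p(\hat\nu)}\le\Big(1+\frac1k\Big)^{p/2}+\varepsilon.
\]
\end{enumerate}
In both cases $\tilde\nu$ has $\tO(n)$ atoms, and the algorithm solves $\tO(1)$ two-marginal problems, each of size $\tO(n)\times n$.
\end{theorem}
\begin{proof}
For (i), Propositions~\ref{prop:frame} and~\ref{prop:neighbor} give the ratio $1.9745^{p/2}+7\cdot10^{-5}$. By the mean value theorem, $1.975^{p/2}-1.9745^{p/2}\ge0.0005/(2\sqrt2)>7\cdot10^{-5}$. For (ii), Propositions~\ref{prop:frame} and~\ref{prop:matrix} give the ratio
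\[
(1+1/k+5\sqrt\eta)^{p/2}+70\sqrt\eta\le(1+1/k)^{p/2}+75\sqrt\eta.
\]
The operation counts follow from \eqref{eq:cost} and the costs of the two estimators. The remaining claims were shown in Section~\ref{sec:frame}.
\end{proof}

\begin{remark}
The guarantees can be made to hold with high probability. The ratio is always at least $1$, and our bounds on its expectation are at most $2$. By Markov's inequality, a run exceeds its bound by more than $\varepsilon'\in(0,1]$ with probability at most $1/(1+\varepsilon')$. The best of $O(\log(1/\delta)/\varepsilon')$ runs therefore does so with probability at most $\delta$. Selecting it takes $N$ two-marginal problems of size $\tO(n)\times n$ per run, which also provide transport plans to all inputs.
\end{remark}

\begin{remark}
The constant in Theorem~\ref{thm:main}(ii) is sharp for the matrix algorithm. Take Dirac measures at the $N$ unit vectors of $\RR^N$, with equal weights. Comparison with the origin gives $\Psi_p(\hat\nu)\le1$. Every candidate has at most $k$ nonzero coordinates, which sum to one. Its squared distance to at least $N-k$ of the inputs is thus at least $1+1/k$, and the ratio is at least $(1-k/N)(1+1/k)^{p/2}$. We make no such claim for the constant $1.975$.
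\end{remark}

\section{Conclusion}\label{sec:concl}

We have shown that a sparse barycenter with expected ratio below $2$ can be computed in any dimension at essentially the cost of one two-marginal problem. The ratio $3/2+\varepsilon$ costs essentially one matrix multiplication more.

If $\omega=2$, then Theorem~\ref{thm:main}(ii) gives $3/2+\varepsilon$ in almost quadratic time. We do not know whether this holds unconditionally, nor whether a ratio below $2$ is possible for $p=2$ in time $n^{2-\Omega(1)}$. It also remains to find a deterministic version and to treat $p>2$, where the argument of Lemma~\ref{lem:p} no longer applies.

\end{document}
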